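\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\uk}{\underline{k}}
\newcommand{\ok}{\overline{k}}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal portfolio under ratio-type periodic evaluation with non-convex constraints: the critical discount rate in factor models and an existence criterion in Black--Scholes markets}
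\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies ratio-type periodic evaluation under power utility when portfolio weights must lie in a closed set that need not be convex. We first consider stochastic factor models with bounded interest rate and Sharpe ratio, in which some constant admissible portfolio has bounded volatility. We find the exact range of discount rates for which the value is given by a bounded fixed point. In this range the value is attained if the set is convex, or if it is a cone and the factor is uncorrelated with the stock noise. We then take constant coefficients and a benchmark exponent in $(0,1)$. For every semi-algebraic constraint, and for every closed constraint on a single stock, we give a necessary and sufficient condition for attainment in the Brownian filtration. An optimal portfolio exists unless the constrained Merton portfolio jumps to the opposite direction at a risk aversion in an explicit interval. In particular, cardinality and minimum-position constraints admit an optimum whenever holding only cash is allowed.
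\end{abstract}

\section{Introduction}

Fund managers are appraised at regular dates, and each appraisal resets the benchmark for the next one. Tse and Zheng \cite{TZ} turned this practice into an infinite horizon criterion based on differences of consecutive wealth levels. Wang, Yan and Yu replaced differences by ratios, first under a short-selling ban \cite{WYY1}, then with a stochastic factor \cite{WYY2}, and finally with both a factor and a convex constraint \cite{WYY3}. More recently, Bao, Shi and Yang \cite{BSY} characterized the value under position limits and rebalancing costs.

The main result of \cite[Theorem 6.1]{WYY3} expresses the value through a bounded fixed point and produces an optimal portfolio. It assumes an explicit lower bound on the discount rate $\rho$ and a convex constraint set $K$. In the present paper we ask how far these two hypotheses can be removed.

On one hand, the bound on $\rho$ uses only the extreme values of the coefficients and ignores the constraint. Exact spectral conditions are known in other problems, such as recursive utility \cite{BS} and optimal consumption with a finite-state factor \cite{GHH}. They suggest that the right threshold is a risk-sensitive growth rate in the sense of \cite{BP}.

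On the other hand, limits on the number of holdings and minimum position sizes are not convex. The duality of \cite{CK}, on which \cite{WYY3} rests, cannot distinguish such a set from its convex hull. The backward equations of \cite{HIM,CH} allow closed sets, but need a power, logarithmic or exponential utility. Periodic evaluation leads to a sum of two different powers. The optimal volatility is then a discontinuous function of wealth, and the wealth equation may have no solution adapted to market information.

Our results are collected in Theorem \ref{thm:main}. Under Assumption \ref{ass}, which is weaker than the hypotheses of \cite{WYY3} and allows non-convex $K$, the bounded fixed point formula holds if and only if $\rho$ exceeds a growth rate $\Lambda$. For such $\rho$ an optimum exists if $K$ is convex, or if $K$ is any closed cone and the factor is uncorrelated with the stock noise. The main work concerns constant coefficients and a benchmark exponent in $(0,1)$. If $K$ is semi-algebraic, or there is one stock, we prove that an optimum exists \emph{if and only if} the constrained Merton portfolio has no reversal (Definition \ref{def:rev}). We do not settle attainment for general non-convex sets with non-constant coefficients, and we give no dual representation.

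The proof of this criterion starts from an equation for the risk aversion of the value function; see \cite{Xia} for this idea without constraints. Harnack's inequality shows that risk aversion has a non-zero slope in wealth wherever the manager invests. Divergence-form estimates are also used in \cite{Miao} for scalar control with finitely many actions. The slope bound lets us apply Le Gall's local time proof \cite{LG} of Nakao's theorem \cite{Na}. At a reversal, the wealth equation resembles Tanaka's equation along an unknown moving curve, and we show that the Brownian path cannot determine the signs of the excursions. For a fixed interface, the special role of opposite volatilities is known from \cite{Ba,FIKP}. Other control problems in which the optimal feedback has no strong solution appear in \cite{BKR,WZ,CR}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:aux} treats the one-period problem with a factor. Sections \ref{sec:pde} and \ref{sec:att} analyze the Bellman equation and attainment for constant coefficients. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:ex} gives special cases. The non-existence proof is in the appendix.

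\section{Market Model and Evaluation Criterion}\label{sec:model}

Let $W=(W_1,W_2)$ be a Brownian motion in $\R^n\times\R$, and let $(\F_t)$ be its augmented filtration. The factor satisfies
\[
dY_t=b(Y_t)dt+\beta(Y_t)\big(q\cdot dW_{1t}+\sqrt{1-|q|^2}\,dW_{2t}\big),\qquad Y_0=y,
\]
where $|q|\le1$. The interest rate is $r(Y_t)$. The $n$ stocks have mean return $\mu(Y_t)$ and volatility matrix $\sigma(Y_t)$, and the Sharpe ratio is $\theta=\sigma^{-1}(\mu-r\mathbf 1)$.

A strategy $\pi$ is a progressively measurable, locally square-integrable process with values in $K\subset\R^n$. With $u_t=\sigma(Y_t)^\T\pi_t$, its wealth satisfies
\[
dX_t/X_t=\big(r(Y_t)+u_t\cdot\theta(Y_t)\big)dt+u_t\cdot dW_{1t},\qquad X_0=x>0.
\]
Fix $\tau>0$, $\alpha\in(-\infty,0)\cup(0,1)$, $\gamma\in[0,1]$ and $\rho,\kappa\in\R$. Put $T_i=i\tau$ and $p=\alpha(1-\gamma)$. The problem is
\begin{equation}\label{V}
V(x,y)=\sup_\pi\E\Big[\frac1\alpha\sum_{i\ge1}e^{-\rho T_i}\Big(\frac{X_{T_i}}{(e^{\kappa\tau}X_{T_{i-1}})^\gamma}\Big)^\alpha h(Y_{T_i})\Big].
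\end{equation}

\begin{Assumption}\label{ass}
The functions $b,\beta$ are Lipschitz, and $r,\mu,\sigma,h$ are continuous. Each $\sigma(y)$ is invertible, $r$ and $\theta$ are bounded, and $0<m\le h\le1$. The set $K$ is closed and contains a point $\pi_0$ for which $\sigma(\cdot)^\T\pi_0$ is bounded.
\end{Assumption}

This assumption is in force throughout. Such a point $\pi_0$ exists if $0\in K$, or if $\sigma$ is bounded and $K\ne\emptyset$. All terms in \eqref{V} have the same sign, so the expectation is always defined.

We write $\opt$ for $\sup$ if $\alpha>0$ and for $\inf$ if $\alpha<0$. The set of bounded continuous non-negative functions on $\R$ is $C_b^+$. Positive constants $c,C$ may change from line to line. By scaling, we take $X_0=1$ in all proofs.

\section{Auxiliary Terminal Wealth Problem with Closed Constraints}\label{sec:aux}

For $A\in C_b^+$, define
\begin{align}
\Psi A(y)&=e^{-\rho\tau}\opt_\pi\E\big[h(Y_\tau)X_\tau^\alpha+A(Y_\tau)X_\tau^p\big],\label{Psi}\\
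\cS A(y)&=e^{-\rho\tau}\opt_\pi\E\big[A(Y_\tau)X_\tau^p\big].\label{S}
\end{align}
We use \eqref{S} only when $\inf A>0$. Call $Q_t=\int_0^t|u_s|^2ds$ the energy of a strategy. We first reduce both problems to bounded energy, uniformly in $y$.

\begin{lem}\label{lem:mom}
The following bounds hold uniformly over $y$, strategies and stopping times $\varsigma\le\tau$.
\begin{enumerate}
\item[(i)] For $s\in(0,1)$, $X_t^se^{cQ_t-Ct}$ is a supermartingale, and $\E\sup_{t\le\tau}X_t^s\le C$.
\item[(ii)] For $s<0$, $\E[(X_\tau/X_\varsigma)^s|\F_\varsigma]\ge c$ and $\E\sup_{t\le\tau}X_t^s\le C\,\E X_\tau^s$.
\item[(iii)] If $Q_\tau-Q_\varsigma\le L$, then $\E[\sup_{\varsigma\le t\le\tau}(X_t/X_\varsigma)^s|\F_\varsigma]\le C(s,L)$ for all $s\in\R$.
\end{enumerate}
\end{lem}
\begin{proof}
The drift rate of $X^s$ is $s(r+u\cdot\theta-\frac{1-s}2|u|^2)$, which is at most $C-c|u|^2$ for $s\in(0,1)$. This gives the supermartingale in (i). The maximal inequality for an exponent in $(s,1)$ gives the moment bound. Jensen's inequality and (i) with exponent $1/2$ give the first part of (ii). Hence $X_t^{s/2}\le C\E[X_\tau^{s/2}|\F_t]$, and Doob's inequality gives the second part. Part (iii) is the usual bound for a stochastic exponential with bounded quadratic variation.
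\end{proof}

\begin{lem}\label{lem:trunc}
In each of \eqref{Psi} and \eqref{S}, for every $\eps>0$ there is $L$ such that every $y$ admits an $\eps$-optimal strategy with $Q_\tau\le L$.
\end{lem}
\begin{proof}
If $p=0$, the term containing $A$ does not depend on the strategy and may be dropped. Take a nearly optimal strategy, and let $\varsigma_L$ be the first time $Q$ reaches $L$. Lemma \ref{lem:mom}(i) gives
\begin{equation}\label{tail}
\E[X_{\varsigma_L}^s;\varsigma_L<\tau]\le Ce^{-cL},\qquad 0<s<1.
\end{equation}
If $\alpha>0$, switching to $\pi_0$ at $\varsigma_L$ therefore loses at most $Ce^{-cL}$.

Let $\alpha<0$. Put $s=\alpha$ for \eqref{Psi} and $s=p$ for \eqref{S}. Comparison with $\pi_0$ gives $\E X_\tau^s\le C$. By Lemma \ref{lem:mom}(ii),
\[
\int_0^1a^s\,\PP\big(\min_{t\le\tau}X_t\le a\big)\frac{da}a\le C.
\]
Given $a_0\in(0,1)$, some $a\in(a_0,1)$ thus satisfies $a^s\PP(\min X\le a)\le C/|\log a_0|$. Switch to $\pi_0$ as soon as $X$ reaches $a$ or $Q$ reaches $L$. By Lemma \ref{lem:mom}(iii) and \eqref{tail} with exponent $1/2$, the loss is at most
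\[
C/|\log a_0|+Ca_0^{s-1/2}e^{-cL}.
\]
Choose $a_0$ and then $L$. In both cases the new energy is at most $L+C$.
\end{proof}

\begin{prop}\label{prop:one}
\begin{enumerate}
\item[(i)] The functions $\Psi A$ and $\cS A$ are continuous, bounded and bounded away from zero. Both problems have $\eps$-optimal strategies that are measurable in $y$ and have uniformly bounded energy.
\item[(ii)] Suppose that $K$ is convex, or that $K$ is a cone and $q=0$. For every probability measure $\lambda$ on $\R$, some measurable family of strategies is optimal in \eqref{Psi} for $\lambda$-almost every $y$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The bounds follow from Lemma \ref{lem:mom} and comparison with $\pi_0$. Let $Y,Y'$ start at $y,y'$, and let $\pi$ have energy at most $L$ for $Y$. For $Y'$, use $\pi$ until
\[
\eta_t=\big\|\sigma(Y_t')^\T(\sigma(Y_t)^\T)^{-1}-I\big\|\ge1,
\]
and use $\pi_0$ afterwards. The energy is at most $4L+C$. As $|y-y'|\to0$ within a compact set, $\sup_t|Y_t-Y_t'|$ and $\sup_t\eta_t$ tend to zero in probability. So does the difference of terminal log-wealths, uniformly in $\pi$. By Lemma \ref{lem:mom}(iii), the difference of expected rewards tends to zero uniformly.

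Lemma \ref{lem:trunc} now gives continuity. The same construction turns an $\eps$-optimal strategy at $y$ into a measurable $2\eps$-optimal family near $y$. A countable cover of $\R$ completes the proof.

(ii) Let $K$ be convex, and let $Y_0$ have law $\lambda$, independently of $W$. Put $F(x)=\frac1\alpha(h(Y_\tau)x^\alpha+A(Y_\tau)x^p)$. By (i), it suffices to attain $w=\sup\E F(X_\tau)$ over measurable families.

Take a maximizing sequence $\pi^N$. The process $(X^N+X^M)/2$ is again a wealth process. Since $X_\tau^N$ is bounded in probability, strict concavity implies that it converges in probability to some $\xi\ge0$. Moreover $\E F(\xi)\ge w$, by uniform integrability if $\alpha>0$ and by Fatou's lemma if $\alpha<0$.

For $\alpha<0$ this forces $\xi>0$. For $\alpha>0$, mixing with the wealth $X^0$ of $\pi_0$ gives
\[
w\ge(1-\eps)w+c\eps^\alpha\E[(X_\tau^0)^\alpha;\xi=0].
\]
Letting $\eps\to0$ shows again that $\xi>0$.

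The strategy $(\pi^N+\pi^M)/2$ has terminal wealth
\[
\sqrt{X_\tau^NX_\tau^M}\,\exp\Big(\frac18\int_0^\tau|u_t^N-u_t^M|^2dt\Big).
\]
We have $\liminf\E F(\sqrt{X_\tau^NX_\tau^M})\ge w$, by uniform integrability if $\alpha>0$ and by concavity of $F(e^z)$ if $\alpha<0$. Since $\xi>0$ and $w$ cannot be exceeded, the integral tends to zero in probability. Thus $u^N$ converges in $L^2(dt)$ in probability. As $K$ is closed, the limit is a strategy, and its terminal wealth is $\xi$.

Now let $K\ne\{0\}$ be a cone and $q=0$. Choose a Borel maximizer $\mathbf e(y)$ of $\mathbf e\cdot\theta(y)$ over the unit vectors in $\sigma(y)^\T K$. The argument above, with $\pi_0=0$, gives an optimum among ray strategies $u=s\,\mathbf e(Y)$, $s\ge0$. It remains to show that they have the full value.

For any strategy of bounded energy, put $s=|u|$ and $B=\int(u/s)\cdot dW_1$, with $u/s=\mathbf e(Y)$ where $s=0$. Then $(B,W_2)$ is a Brownian motion, and
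\[
\log X_\tau\le\int_0^\tau\big(r+s\,\mathbf e\cdot\theta-\tfrac12s^2\big)dt+\int_0^\tau s\,dB.
\]
On the right, approximate $s$ first by bounded processes and then by step processes with finitely many values. The expected utility converges, by the exponential bound in Lemma \ref{lem:mom}(iii). For a fixed time grid and set of values, backward induction gives an optimal feedback rule. Its reward depends only on the law of $(B,W_2)$. Running it with $B=\int\mathbf e(Y)\cdot dW_1$ gives a ray strategy with the same reward.
\end{proof}

\section{Auxiliary Bellman Equation for Constant Coefficients}\label{sec:pde}

In this section and the next, $r,\mu,\sigma,h$ and $A>0$ are constant, and $0<\gamma<1$. We construct a solution of the Bellman equation whose risk aversion has a non-zero slope in the investment region. Section \ref{sec:att} uses this slope to solve the wealth equation.

Put $\cK=\sigma^\T K$ and $Z_t=\log X_t-rt$. Problem \eqref{Psi} amounts to maximizing $\E U(Z_\tau)$, where
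\begin{equation}\label{Z}
dZ_t=\big(u_t\cdot\theta-\tfrac12|u_t|^2\big)dt+u_t\cdot dW_{1t},\qquad
U(z)=\frac{he^{\alpha(z+r\tau)}+Ae^{p(z+r\tau)}}\alpha.
\end{equation}
The function $k_U=U''/U'$ has bounded derivatives. It increases strictly from $\uk=\min(\alpha,p)$ to $\ok=\max(\alpha,p)<1$. For $k<1$, let
\begin{equation}\label{G}
G(k)=\max_{u\in\cK}\Big\{u\cdot\theta-\frac{1-k}2|u|^2\Big\},
\end{equation}
and let $\Gamma(k)$ be the set of maximizers. These are the points of $\cK$ nearest to $\theta/(1-k)$, that is, the constrained Merton exposures for risk aversion $1-k$. If $f\in C^{1,2}$, $f_z>0$ and $f_{zz}<f_z$, then
\begin{equation}\label{drift}
\text{the drift of }f(t,Z_t)\text{ is at most }f_t+f_zG(f_{zz}/f_z),
\end{equation}
with equality exactly when $u_t\in\Gamma(f_{zz}/f_z)$.

The function $G$ is convex and non-decreasing. The map $\Gamma$ is locally bounded with closed graph, and $|u|^2/2\in\partial G(k)$ for $u\in\Gamma(k)$. Set
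\[
k_0=\sup\{k<1:0\in\Gamma(k)\},\qquad \sup\emptyset=-\infty.
\]
On $(k_0,1)$ the slopes of $G$ are locally bounded away from zero. Up to $k_0$ we have $G=0$ and $0\in\Gamma$. If $k_0\ge\ok$, then $u=0$ is optimal, by \eqref{drift} with $f=U$ and Lemma \ref{lem:trunc}.

\begin{prop}\label{prop:pde}
Let $k_0<\ok$. There are functions $v\in C^1$ and $k$ on $[-1,\tau]\times\R$ with the following properties, where $j=G(k)$ and $\cO=\{-1<t<\tau,\ k>k_0\}$.
\begin{enumerate}
\item[(i)] We have $v(\tau,\cdot)=U$, $|v|\le C|U|$, $cU'\le v_z\le CU'$ and $v_t=-jv_z$. Each $k(t,\cdot)$ is non-decreasing with limits $\uk$ and $\ok$. The function $j$ is Lipschitz in $z$ and $\frac12$-H\"older in $t$. The set $\cO$ is open, and on it $k$ is continuous and $v_{zz}=kv_z$.
\item[(ii)] Every strategy satisfies $\E U(Z_\tau)\le v(0,0)$.
\item[(iii)] On $\cO$, $j_z$ is continuous and strictly positive; in particular $\uk<k<\ok$ there. On compact subsets of $\cO$, $j$ is H\"older in $t$ with an exponent greater than $\frac12$.
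\item[(iv)] We have $v\le U$ wherever $k\le k_0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $G_\eps$ be a mollification of $G$ at scale $\eps$, plus $\eps k$. Near $[\uk,\ok]$ it is smooth and convex, with $|G_\eps-G|\le C\eps$ and $\eps\le G_\eps'\le C$. By classical theory \cite[Chapter V, \S8]{LSU}, the uniformly parabolic problem
\[
k^\eps_t+\big(k^\eps G_\eps(k^\eps)\big)_z+G_\eps(k^\eps)_{zz}=0,\qquad k^\eps(\tau,\cdot)=k_U,
\]
has a smooth solution with bounded derivatives. Comparison with constants and translates gives $\uk\le k^\eps\le\ok$ and $k^\eps_z\ge0$. Define
\[
j^\eps=G_\eps(k^\eps),\qquad g^\eps=\log U'+\int_t^\tau(k^\eps j^\eps+j^\eps_z)ds,\qquad v^\eps=U+\int_t^\tau e^{g^\eps}j^\eps ds.
\]
Differentiation gives $g^\eps_z=k^\eps$ and $v^\eps_z=e^{g^\eps}$. Hence
\[
v^\eps_t+v^\eps_zG_\eps(v^\eps_{zz}/v^\eps_z)=0,\qquad g^\eps_t+g^\eps_zG_\eps(g^\eps_z)+G_\eps'(g^\eps_z)g^\eps_{zz}=0.
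\]
Differentiate the second equation in $t$. The result is a linear equation for $g^\eps_t$ with no zero-order term, and its terminal value is bounded uniformly in $\eps$. The maximum principle gives
\[
|g^\eps_t|\le C,\qquad\text{and therefore}\qquad 0\le j^\eps_z\le C.
\]
Since $g^\eps$ is convex in $z$, we have $k^\eps(t',z)\le k^\eps(t,z+d)+C|t-t'|/d$ for $d>0$. The choice $d=|t-t'|^{1/2}$ shows that $j^\eps$ is uniformly $\frac12$-H\"older in $t$.

Along a subsequence, $(g^\eps,j^\eps,v^\eps)\to(g,j,v)$ locally uniformly. Let $k$ be the right derivative of the convex function $g(t,\cdot)$. Then $j=G(k)$, $v_z=e^g$ and $v_t=-jv_z$. The bound $|g-\log U'|\le C$ gives the growth estimates and the limits of $k$.

If $k_0<\uk$, then $\cO=(-1,\tau)\times\R$. Otherwise $\cO$ is the part of this strip where $j>0$. In both cases $k=G^{-1}(j)$ on $\cO$, and $k^\eps\to k$ locally uniformly there.

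(ii) By \eqref{drift}, the drift of $v^\eps(t,Z_t)$ is at most $C\eps U'(Z_t)$. For a strategy of bounded energy, take expectations and let $\eps\to0$. Then apply Lemma \ref{lem:trunc}.

(iii) Put $\mathsf a=G_\eps'(k^\eps)$, $\mathsf b=j^\eps+k^\eps\mathsf a$ and $P=j^\eps_z$. Then
\begin{equation}\label{P}
j^\eps_t+\mathsf aP_z+\mathsf bP=0,\qquad P_t+(\mathsf aP_z+\mathsf bP)_z=0.
\end{equation}
On a compact subset of $\cO$, we have $c\le\mathsf a\le C$ and $|\mathsf b|\le C$ for all small $\eps$. Bounded non-negative solutions of the second equation satisfy interior H\"older estimates and Harnack's inequality. The constants depend on the coefficients only through these bounds \cite{AS}. Thus $j_z$ is continuous on $\cO$, and a zero of $j_z$ propagates along every curve in $\cO$ on which time increases.

Suppose that $j_z(t_0,z_0)=0$ at a point of $\cO$. The open set $\cO$ contains the half-line to the right of each of its points. So for $t_1>t_0$ close to $t_0$, such curves reach the whole section of $\cO$ at time $t_1$. Outside this section $j=0$. Hence $j(t_1,\cdot)$ is constant, which contradicts $G(\uk)<G(\ok)$.

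The time regularity is an estimate of Kruzhkov type \cite{Kr}. Let $a\in(0,1)$ be a local parabolic H\"older exponent of $P$. Consider a cylinder of width $d$ and duration $d^2$. Caccioppoli's inequality gives $\iint P_z^2\le Cd^{1+2a}$, so \eqref{P} gives $\iint|j^\eps_t|\le Cd^{2+a}$. The function $j^\eps(t,\cdot)-j^\eps(t+d^2,\cdot)$ therefore has average $O(d^{1+a})$ and derivative $O(d^a)$. It is $O(d^{1+a})$ pointwise, which gives the exponent $(1+a)/2$.

(iv) Here $k_0\ge\uk$ and $G\ge0$. If $k_0>\uk$, let $\bar U\in C^2$ agree with $U$ on $\{k_U\le k_0\}$ and satisfy $\bar U''=\min(k_U,k_0)\bar U'$. Then $\bar U\le U$. If $k_0=\uk$, let $\bar U$ be an arbitrary constant.

The operator
\[
\mathcal L=\partial_t+\mathsf a\,\partial_{zz}+(j^\eps-k^\eps\mathsf a)\partial_z
\]
annihilates $v^\eps$ and $v^\eps_t$. Convexity of $G_\eps$ gives $\mathcal L\bar U\le C\eps\bar U'$. Take $M>|\alpha|$, and choose $M'$ so that $\omega=e^{M'(\tau-t)}\cosh Mz$ satisfies $\mathcal L\omega\le-\omega$ for all small $\eps$.

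Since $U=\bar U$ wherever $G(k_U)=0$, each $\eta>0$ admits $C_\eta$ with
\[
U-\bar U\le C_\eta U'G(k_U)+\eta\cosh Mz.
\]
For small $\eps$, the function $f=v^\eps-\bar U+C_\eta v^\eps_t-2\eta\omega$ satisfies $\mathcal Lf>0$ and $f(\tau,\cdot)\le0$. It tends to $-\infty$ as $|z|\to\infty$, so $f\le0$. In the limit,
\[
v\le\bar U+C_\eta jv_z+2\eta\omega.
\]
Where $j=0$, let $\eta\to0$.
\end{proof}

\section{Attainment in the Auxiliary Constrained Problem}\label{sec:att}

We now identify the obstruction to attainment. Lemma \ref{lem:sel} describes the two possible local behaviors of $\Gamma$. Propositions \ref{prop:yes} and \ref{prop:no} show that they lead to existence and non-existence, respectively. Recall that a semi-algebraic set is a finite union of sets defined by finitely many polynomial equalities and inequalities.

\begin{defn}\label{def:rev}
A number $k^*\in(\uk,\ok)$ is a \emph{reversal} if there are non-zero vectors $u_-$ and $u_+$, pointing in opposite directions, such that
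\[
\lim_{k\uparrow k^*}\max_{u\in\Gamma(k)}|u-u_-|=\lim_{k\downarrow k^*}\max_{u\in\Gamma(k)}|u-u_+|=0.
\]
\end{defn}

\begin{lem}\label{lem:sel}
Suppose that $K$ is semi-algebraic or that $n=1$. Let $k^*\in(\uk,\ok)$.
\begin{enumerate}
\item[(i)] If $k^*>k_0$ is not a reversal, then near $k^*$ the map $\Gamma$ has a right-continuous selection $\hat u$ of bounded variation with $\mathbf e\cdot\hat u\ge c$ for some vector $\mathbf e$.
\item[(ii)] If $k^*$ is a reversal, then $0\notin K$. There is also $\epsilon>0$ such that $|u-u_\pm|\le C|k-k^*|^\epsilon$ whenever $k\in[\uk,\ok]$, $\pm(k-k^*)>0$ and $u\in\Gamma(k)$.
\end{enumerate}
\end{lem}
\begin{proof}
The one-sided cluster sets $\Gamma_\pm$ at $k^*$ are non-empty subsets of $\Gamma(k^*)$, and $|u|^2=2G'(k^*\pm)$ on them. For $k^*>k_0$ they exclude the origin. If every pair in $\Gamma_-\times\Gamma_+$ points in opposite directions, both sets are singletons and $k^*$ is a reversal. So in case (i) some pair $u_\pm\in\Gamma_\pm$ lies in an open half-space $\{\mathbf e\cdot u>0\}$. In case (ii), the origin is strictly closer to $\theta/(1-k^*)$ than $u_\pm$ are, so $0\notin\cK$.

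Let $K$ be semi-algebraic. We use the following standard facts \cite{BCR}. The graph of $\Gamma$ is semi-algebraic, and semi-algebraic families of non-empty compact sets have semi-algebraic selections. A semi-algebraic function of one variable is piecewise monotone and continuous. If it tends to zero at a point, it does so at a power rate.

In case (i), these facts give $\operatorname{dist}(u_\pm,\Gamma(k))\to0$ as $k\to k^*\pm$. On each side, choose a semi-algebraic selection of the points of $\Gamma(k)$ nearest to $u_\pm$, and put $\hat u(k^*)=u_+$. In case (ii), apply the power rate to $\max_{\Gamma(k)}|u-u_\pm|$. Boundedness of $\Gamma$ extends the estimate to $[\uk,\ok]$.

Let $n=1$. If $\theta=0$, then $\Gamma$ is constant and there is no reversal. Otherwise every selection is monotone, which gives (i). At a reversal, $\theta/(1-k^*)$ is the midpoint of a gap of $\cK$. Hence $\Gamma=\{u_\pm\}$ on the two sides near $k^*$.
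\end{proof}

\begin{lem}\label{lem:mart}
While $(t,Z_t)\in\cO$ and $u_t\in\Gamma(k(t,Z_t))$, the processes $v$, $v_t$ and $v_z$, evaluated at $(t,Z_t)$, are local martingales. Moreover, $J_t=j(t,Z_t)$ satisfies
\begin{equation}\label{J}
dJ_t=j_z\,u_t\cdot(dW_{1t}-k\,u_t\,dt).
\end{equation}
\end{lem}
\begin{proof}
Stop in a compact subset of $\cO$. By \eqref{drift}, $v(t,Z_t)$ has zero drift, and $v(t+d,Z_t)$ has non-positive drift for small $d$ of either sign. The difference quotient and its It\^o integrand converge uniformly as $d\to0$, because $v_{tz}=-(jv_z)_z$ is continuous. Its finite variation part therefore converges. The limit is non-increasing because of $d>0$, and non-decreasing because of $d<0$. Thus $dv_t=v_{tz}u\cdot dW_1$. Shifts in $z$ give $dv_z=kv_zu\cdot dW_1$. Apply It\^o's formula to $J=-v_t/v_z$.
\end{proof}

\begin{prop}\label{prop:yes}
Suppose that the conclusion of Lemma \ref{lem:sel}(i) holds at every $k^*\in(\uk,\ok)$ with $k^*>k_0$. Then \eqref{Psi} has a bounded optimal strategy adapted to $W_1$.
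\end{prop}
\begin{proof}
We may assume $k_0<\ok$. Fix one local selection $\hat u$. Consider \eqref{Z} with $u_t=\hat u(k(t,Z_t))$, stopped on leaving a relatively compact open subset of $\cO$ on which this feedback is defined.

We first prove pathwise uniqueness. Let $Z,Z'$ be solutions with the same initial point and Brownian motion, both stopped at the earlier exit time. Put $J^s=(1-s)J+sJ'$ for $s\in[0,1]$. By \eqref{J}, its coefficients are bounded, so Tanaka's formula bounds its expected local times uniformly. Since $j_z\ge c$ and $\mathbf e\cdot\hat u\ge c$, we also have $d\langle J^s\rangle\ge c\,dt$.

For smooth, bounded, non-decreasing $f$, the occupation formula gives
\[
\E\int\frac{f(J)-f(J')}{J-J'}\mathbf 1_{\{J\ne J'\}}dt\le\int_0^1\E\int f'(J^s)\,dt\,ds\le C(\sup f-\inf f).
\]
By one-sided mollification and Fatou's lemma, the outer inequality also holds for the variation function of $\hat u\circ G^{-1}$. For this $f$ we have $|u-u'|^2\le C|f(J)-f(J')|$. As $|J-J'|\le C|Z-Z'|$, it follows that
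\[
\int\frac{|u-u'|^2}{|Z-Z'|}\mathbf 1_{\{Z\ne Z'\}}dt<\infty.
\]
Hence $\Delta=e^Z-e^{Z'}$ satisfies $\int\mathbf 1_{\{\Delta>0\}}\Delta^{-1}d\langle\Delta\rangle<\infty$. By the occupation formula and right-continuity of local time, its local time at zero vanishes. Tanaka's formula shows that $|\Delta|$ is a local martingale under the measure that makes $W_{1t}+\theta t$ a Brownian motion. So $\Delta=0$.

Equations with bounded Borel coefficients and uniformly non-degenerate diffusion have weak solutions \cite[Theorem 2.6.1]{Kry}. Weak existence and pathwise uniqueness give a strong solution that is measurable in the initial point \cite{Ka}. This applies to our stopped equation.

On a compact subset of $\cO$, finitely many selection intervals cover the range of $k$. For some $\eta>0$, the $\eta$-neighborhood of each value lies in one of them. Use the corresponding selection until $k(t,Z_t)$ has moved by $\eta$, and then restart. By continuity, there are finitely many restarts before the compact set is left.

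Exhausting $\cO$ gives a strong solution with $u_t\in\Gamma(k(t,Z_t))$ up to its exit time $\varsigma\le\tau$ from $\cO$. Here $\varsigma=0$ if $(0,0)\notin\cO$. Since $u$ is bounded, $Z_\varsigma$ is finite. If $\varsigma<\tau$, then $0\in K$, and we take $u=0$ afterwards. Lemmas \ref{lem:mom}(iii) and \ref{lem:mart} and Proposition \ref{prop:pde}(iv) give
\[
v(0,0)=\E v(\varsigma,Z_\varsigma)\le\E U(Z_\tau).
\]
Proposition \ref{prop:pde}(ii) now proves optimality.
\end{proof}

\begin{prop}\label{prop:no}
If there is a reversal satisfying the conclusion of Lemma \ref{lem:sel}(ii), then no strategy is optimal in \eqref{Psi}.
\end{prop}

We prove this in Appendix \ref{app}.

\section{Main Results for the Periodic Criterion}\label{sec:main}

We return to the general factor model. Conditionally on $\F_{T_i}$, a strategy restricts to a one-period strategy started from $Y_{T_i}$. Conversely, the families in Proposition \ref{prop:one}(i) can be concatenated. Induction gives
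\begin{equation}\label{DP}
\Psi^N0=\opt_\pi\E\Sigma_N,\qquad \cS^N1=e^{-\rho T_N}\opt_\pi\E X_{T_N}^p,
\end{equation}
where
\[
\Sigma_N=\sum_{i=1}^Ne^{-\rho T_i}X_{T_{i-1}}^p\Big(\frac{X_{T_i}}{X_{T_{i-1}}}\Big)^\alpha h(Y_{T_i}).
\]
Since $\cS$ is monotone and homogeneous, the norms $\|\cS^N1\|_\infty$ are submultiplicative. The limit
\begin{equation}\label{Lambda}
\Lambda=\lim_{N\to\infty}\frac1{T_N}\log\sup_y\opt_\pi\E X_{T_N}^p
\end{equation}
therefore exists. It is finite by Proposition \ref{prop:one}(i). Moreover, $\rho>\Lambda$ if and only if $\|\cS^N1\|_\infty<1$ for some $N$.

\begin{prop}\label{prop:fix}
The following are equivalent: (a) $\rho>\Lambda$; (b) $\Psi$ has a fixed point in $C_b^+$; (c) the functions $\Psi^N0$ are uniformly bounded. In that case the fixed point $A^*$ is unique, and $\Psi^NA\to A^*$ uniformly at a geometric rate for every $A\in C_b^+$.
\end{prop}
\begin{proof}
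Monotonicity gives (b)$\Rightarrow$(c). Assume (c), so that $c\le A_N:=\Psi^N0\le C$ for $N\ge1$. If $p\le0$, then $\Psi A_N\ge\cS A_N+\Psi0$. If $p>0$, Jensen's inequality gives $\Psi A_N\ge\cS A_N+c(\cS A_N)^{\alpha/p}$. As $c\le\cS A_N\le C$, in both cases $A_{N+1}\ge(1+\eps)\cS A_N$ for a fixed $\eps>0$. Iteration gives $\cS^N1\le C(1+\eps)^{-N}$, which is (a).

Assume (a). Choose $N$ and $\vartheta\in(0,1)$ with $\cS^N1\le\vartheta^N$. Then
\[
\phi=\min_{0\le i<N}\vartheta^{-i}\cS^i1
\]
is continuous, lies between positive constants, and satisfies $\cS\phi\le\vartheta\phi$.

If $\alpha>0$, then $|\Psi A-\Psi A'|\le\|(A-A')/\phi\|_\infty\cS\phi$. So $\Psi$ is a contraction in an equivalent norm.

If $\alpha<0$, we use the concavity argument of Du \cite{Du}. Apply Lemma \ref{lem:trunc} to $\cS\phi$, and bound the $\alpha$-moment by Lemma \ref{lem:mom}(iii). This gives
\[
\Psi(M\phi)\le C_\eps+M(\vartheta\phi+\eps)\le M\phi
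\]
for small $\eps$ and all large $M$. Let $\bar A_N=\Psi^N(M\phi)$, and choose $\eta\in(0,1)$ with $\Psi0\ge\eta M\phi$. If $A_N\ge(1-t)\bar A_N$ with $t\in[0,1]$, concavity of $\Psi$ gives
\[
A_{N+1}\ge(1-t)\bar A_{N+1}+t\Psi0\ge\big(1-(1-\eta)t\big)\bar A_{N+1}.
\]
Thus $0\le\bar A_N-A_N\le(1-\eta)^NM\phi$. The two monotone sequences have a common uniform limit, which is a fixed point. Every $A\in C_b^+$ lies below $M\phi$ for large $M$, so convergence and uniqueness follow.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and define $\Lambda$ by \eqref{Lambda}.
\begin{enumerate}
\item[(i)] The function $V(1,\cdot)$ is bounded if and only if $\rho>\Lambda$. In that case
\[
V(x,y)=\frac1\alpha e^{-\kappa\tau\gamma\alpha}A^*(y)\,x^{\alpha(1-\gamma)},
\]
where $A^*$ is the unique fixed point of $\Psi$ in $C_b^+$.
\item[(ii)] Let $\rho>\Lambda$. If $K$ is convex, or if $K$ is a cone and $q=0$, then \eqref{V} has an optimal strategy for every $(x,y)$.
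\item[(iii)] Let $r,\mu,\sigma,h$ be constant and $0<\gamma<1$. Then $\Lambda=p(r+G(p))$, with $G$ as in \eqref{G}. Suppose that $\rho>\Lambda$, and that $K$ is semi-algebraic or $n=1$. Then \eqref{V} has an optimal strategy if and only if there is no reversal. In that case a bounded optimal strategy exists.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We have $V=\frac1\alpha e^{-\kappa\tau\gamma\alpha}x^p\mathcal A(y)$ with $\mathcal A=\opt\E\Sigma_\infty$. By \eqref{DP}, $\mathcal A\ge\Psi^N0$ for all $N$. So boundedness implies $\rho>\Lambda$.

Let $\rho>\Lambda$. If $\alpha>0$, monotone convergence gives $\mathcal A=\sup_N\Psi^N0=A^*$. If $\alpha<0$, use in period $i+1$ an $\eps_i$-optimal family for $\Psi A^*$ with bounded energy. Then
\[
\E\Sigma_N+e^{-\rho T_N}\E[A^*(Y_{T_N})X_{T_N}^p]\le A^*(y)+\sum_{i<N}\eps_ie^{-\rho T_i}\E X_{T_i}^p.
\]
Each $\E X_{T_i}^p$ is finite and is fixed before $\eps_i$ is chosen. The error sum can therefore be made arbitrarily small, uniformly in $N$. Hence $\mathcal A\le A^*$, and equality follows.

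(ii) Apply Proposition \ref{prop:one}(ii) with $A=A^*$ and $\lambda=\sum_{i\ge0}2^{-i-1}\operatorname{Law}(Y_{T_i})$. Using the resulting family in every period gives
\begin{equation}\label{conc}
\E\Sigma_N+e^{-\rho T_N}\E[A^*(Y_{T_N})X_{T_N}^p]=A^*(y).
\end{equation}
For $\alpha<0$, this implies $\E\Sigma_\infty\le A^*(y)$. For $\alpha>0$, the second term is at most $\|A^*\|_\infty\cS^N1$, which tends to zero. In both cases the strategy is optimal.

(iii) It\^o's formula for $X^p$ and Lemma \ref{lem:trunc} give $\cS1=e^{(p(r+G(p))-\rho)\tau}$, attained by a constant $u\in\Gamma(p)$. This identifies $\Lambda$. Since $\Psi$ preserves constants, $A^*$ is a positive constant.

If there is no reversal, Lemma \ref{lem:sel} and Proposition \ref{prop:yes} give a bounded optimizer of $\Psi A^*$. Repeating it in every period gives \eqref{conc}, and hence optimality.

Conversely, suppose that a strategy is optimal in \eqref{V}. Conditioning on $\F_\tau$ and using (i), we get
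\[
\frac1\alpha A^*=\frac1\alpha\E\Sigma_\infty\le\frac{e^{-\rho\tau}}\alpha\E[hX_\tau^\alpha+A^*X_\tau^p].
\]
Its first period is thus optimal for $\Psi A^*$. Lemma \ref{lem:sel} and Proposition \ref{prop:no} exclude a reversal.
\end{proof}

\begin{rem}
In \cite{WYY3} it is assumed that $0<r\le\bar r$, $|\theta|^2\le M_0$ and
\[
\rho>\max(\zeta(p),0),\qquad \zeta(p)=p\bar r+\frac{pM_0}{2(1-p)}.
\]
The lower bound imposed there on the support function also forces $0\in K$. Under these conditions $\Lambda\le\zeta(p)$ for $p\ge0$, and $\Lambda\le0$ for $p<0$. So parts (i) and (ii) contain the value formula and the existence of an optimal portfolio in \cite[Theorem 6.1]{WYY3}.

For constant coefficients, $p>0$, $\bar r=r$ and $M_0=|\theta|^2$, the threshold is lowered by
\[
\zeta(p)-\Lambda=\frac{p(1-p)}2\operatorname{dist}\Big(\frac\theta{1-p},\cK\Big)^2.
\]
Part (i) concerns boundedness in $y$. It does not assert that $V$ is infinite at every $y$ when $\rho\le\Lambda$.
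\end{rem}

\section{Special Cases with Constant Coefficients}\label{sec:ex}

In this section the coefficients are constant, $0<\gamma<1$ and $\rho>\Lambda$.

A reversal is impossible if $0\in K$, by Lemma \ref{lem:sel}. It is also impossible if $K\subset[0,\infty)^n$. In either case, every non-empty closed semi-algebraic $K$ admits an optimal portfolio. An example, with $0<l\le1$, is
\[
K=\Big\{\pi:\ \pi_i\in\{0\}\cup[l,1],\ \ \sum_i\pi_i\le1,\ \ \#\{i:\pi_i\ne0\}\le N\Big\}.
\]

For one stock and any non-empty closed $K$, the criterion is explicit. \emph{An optimal portfolio fails to exist exactly when $\R\setminus K$ has a bounded component containing $0$ whose midpoint lies strictly between}
\[
\frac{\mu-r}{\sigma^2(1-\alpha)}\qquad\text{and}\qquad\frac{\mu-r}{\sigma^2(1-\alpha(1-\gamma))}.
\]
Take $\sigma=1$, $\mu-r=1/4$, $\alpha=3/4$ and $\gamma=2/3$. The two fractions are $1$ and $1/3$. There is no optimal portfolio for $K=\{-1,2\}$. There is one for $K=\{0,1\}$ and for $K=\{1/4,3/4\}$, although all three gaps have the same midpoint.

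\appendix
\section{Proof of Proposition \ref{prop:no}}\label{app}

\emph{Step 1: consequences of optimality.} Since $0\notin\cK$, we have $|u|\ge c$ on $\cK$ and $k_0=-\infty$. Thus $\cO=(-1,\tau)\times\R$, and $k$ is Lipschitz in $z$ and $\frac12$-H\"older in $t$.

On a time grid, hold a measurable choice $u\in\Gamma(k(t_i,Z_{t_i}))$ during $[t_i,t_{i+1})$. The drift of $v(t,Z_t)$ is then at least $-Cv_z|k(t,Z_t)-k(t_i,Z_{t_i})|$. Refining the grid shows that $\sup\E U(Z_\tau)=v(0,0)$.

Suppose that $u$ attains this value. By Lemma \ref{lem:mom}, the local supermartingale $v(t,Z_t)$ has an integrable supremum. Its drift must vanish, so $u_t\in\Gamma(k(t,Z_t))$ almost everywhere. In particular $u$ is bounded. By Lemma \ref{lem:mart},
\[
\Xi_t=\big(-v_t-G(k^*)v_z\big)(t,Z_t)=v_z(t,Z_t)\big(J_t-G(k^*)\big)
\]
is a square-integrable martingale on $[0,\tau/2]$.

Define $\ell(t)$ by $k(t,\ell(t))=k^*$, and put $D=Z-\ell$. By Proposition \ref{prop:pde}(iii), $\ell$ is $\nu$-H\"older on $[0,\tau/2]$ for some $\nu\in(\frac12,1)$. The processes $D$ and $\Xi$ have the same sign, and $c|D|\le|\Xi|\le C|D|$ when $|D|\le1$.

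Write $u_\pm=\pm|u_\pm|\mathbf e$. Lemma \ref{lem:sel}(ii) gives
\begin{equation}\label{near}
|u_t-u_\pm|\le C|D_t|^\epsilon\qquad\text{when }\pm D_t>0.
\end{equation}
We decrease $\epsilon$ so that $1+\epsilon\le2\nu$.

\medskip
\emph{Step 2: many almost fair signs.} Fix $T\le\min(1,\tau/8)$, to be chosen in Step 3, and let $\delta<T$ be small. Let $S_1$ be the first zero of $D$. Let $R_i$ be the first time after $S_i$ at which $|\Xi|=\delta$, and let $S_{i+1}$ be the next zero of $D$. Put
\[
\chi_i=\sgn D_{R_i},\qquad B_i=\{S_i\le T,\ R_i\le S_i+\delta\},\qquad n_\delta=\sum_i\PP(S_i\le T).
\]
Work on $\{S_i\le T\}$. Between $S_i$ and $R_i\wedge(S_i+\delta)$ we have $|D|\le C\delta$, so the martingale part of $Z$ moves by at most $C\delta^\nu$. Since $|u|\ge c$, this interval has conditional expected length at most $C\delta^{2\nu}$. Optional stopping for $\Xi$ and Markov's inequality give
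\begin{equation}\label{fair}
\big|\E[\chi_i\mathbf 1_{B_i}|\F_{S_i}]\big|\le\PP(B_i^c|\F_{S_i})\le C\delta^{2\nu-1}.
\end{equation}

The increments of $|\Xi|$ over the intervals $[R_i\wedge T,S_{i+1}\wedge T]$ sum to a stochastic integral with mean zero. Each increment over $[S_i\wedge T,R_i\wedge T]$ is at most $\delta\mathbf 1_{\{S_i\le T\}}$. Hence
\begin{equation}\label{count}
\delta n_\delta\ge\E[|\Xi_T|;S_1\le T]>0.
\end{equation}
To see the positivity, remove the drift of $Z$ by Girsanov's theorem. Then $Z_T$ is a Brownian motion evaluated at a time in $[cT,CT]$. So $D_T$ takes each sign with positive probability.

\medskip
\emph{Step 3: the same Brownian paths sustain both signs.} Work on $B_i$, conditionally on $\F_{R_i}$. Let $a_i=|u_\pm|$ according to the sign $\chi_i$. For a fixed $c_1>0$ we have $x_0:=c_1\delta\le|D_{R_i}|/a_i\le C\delta$. Set
\[
\Theta_t=x_0+\mathbf e\cdot(W_{1,R_i+t}-W_{1,R_i}),\qquad
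H_i=\Theta_{2T}\mathbf 1_{\{\min_{[0,2T]}\Theta>0,\ \Theta_{2T}\le1\}}.
\]
Let $E_i\subset B_i$ be the event that $D$ has no zero in $[R_i,R_i+2T]$. We claim that for small $T$,
\begin{equation}\label{survive}
\tfrac34x_0\le\E[H_i\mathbf 1_{E_i}|\F_{R_i}]\le\E[H_i|\F_{R_i}]\le x_0.
\end{equation}

By \eqref{near}, until $D$ returns to zero,
\[
\frac{|D_{R_i+t}|}{a_i}=\frac{|D_{R_i}|}{a_i}-x_0+\Theta_t+M_t.
\]
Here $M_t$ is the sum of a term bounded by $Ct^\nu$ and an It\^o integral whose integrand is bounded by $C|D|^\epsilon$.

Let $\mathbb Q$ have density $\Theta_{2T}\mathbf 1_{\{\min\Theta>0\}}/x_0$. Under $\mathbb Q$, $W_1$ gains the drift $\mathbf e/\Theta$, and $\Theta$ is a three-dimensional Bessel process. We use the standard facts that
\[
\E^{\mathbb Q}\Theta_t^2=x_0^2+3t,\qquad \E^{\mathbb Q}\Theta_t^{-2}\le1/t,
\]
and that from $a$ this process reaches $a'<a$ with probability at most $a'/a$.

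Let $\varsigma$ be the first time at which $|M|=\Theta/2$. Up to that time,
\[
\Theta_t/2\le|D_{R_i+t}|/a_i\le C\delta+3\Theta_t/2.
\]
Apply Doob's inequality to the martingale part of $M$, and Cauchy--Schwarz to its drift. For $t\le2T$ this gives
\[
\E^{\mathbb Q}\sup_{s\le t\wedge\varsigma}|M_s|\le C(\delta+\sqrt t)^{1+\epsilon}.
\]
Put $\lambda_l=2^l\delta$ for $l\ge0$, and divide $[0,2T]$ into blocks at the times $\lambda_l^2$. If $\varsigma$ lies in block $l$, one of two things happens in that block. Either $\Theta$ falls below $\lambda_l^{1+\epsilon/2}$, or the stopped process $|M|$ reaches half of that level. Each event has $\mathbb Q$-probability at most $C\lambda_l^{\epsilon/2}$.

Summing over the blocks gives $\mathbb Q(\varsigma\le2T)\le CT^{\epsilon/4}$. Also $\mathbb Q(\Theta_{2T}>1)\le CT$. These constants do not depend on $T$ or $\delta$. Fix $T$ so that the two bounds sum to at most $1/4$. This proves \eqref{survive}.

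\medskip
\emph{Step 4: the contradiction.} The events $E_i$ are disjoint, because $S_{i+1}>T$ on $E_i$. Let $m_\delta=x_0\sum_i\PP(B_i)$. Since $0\le H_i\le1$, \eqref{survive} gives $m_\delta\le4/3$. By \eqref{fair} and \eqref{count}, $x_0n_\delta$ is bounded, and $m_\delta\ge m_*$ for some $m_*>0$ and all small $\delta$.

The sign $\chi=\sgn D_{2T}$ equals $\chi_i$ on $E_i$. Because the strategy is adapted to $W$, $\chi$ is a measurable function of the path of $W$ on $[0,2T]$. Choose a Lipschitz functional $\psi$ of this path with $|\psi|\le1$ and $\E|\chi-\psi(W)|\le m_*/4$.

On $B_i$, delete the piece $[S_i,R_i]$ from the path. That is, set $W^i_t=W_t$ for $t\le S_i$, and
\[
W^i_t=W_{S_i}+W_{t+R_i-S_i}-W_{R_i},\qquad t>S_i.
\]
Consider
\[
I_\delta=\sum_i\E\big[\chi_i\,\psi(W^i)H_i\mathbf 1_{B_i}\big].
\]
The variable $\psi(W^i)H_i$ depends only on $\F_{S_i}$ and on the increments of $W$ after $R_i$. Its conditional expectation given $\F_{R_i}$ is therefore $\F_{S_i}$-measurable, and it is at most $x_0$ in absolute value. By \eqref{fair},
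\[
|I_\delta|\le Cx_0n_\delta\delta^{2\nu-1}\longrightarrow0.
\]

On $B_i$, the distance $\|W^i-W\|_\infty$ is at most twice the modulus of continuity of $W$ on $[0,3T]$ at scale $\delta$. Split each $B_i$ into $E_i$ and $B_i\setminus E_i$. Disjointness of the $E_i$ and \eqref{survive} give
\[
I_\delta\ge\tfrac34m_\delta-\E|\chi-\psi(W)|-o(1)-\tfrac14m_\delta\ge\tfrac14m_*-o(1).
\]
This contradiction completes the proof. \qed

\end{document}
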